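# Convergence of a safeguarded inexact Newton interior-point method for Karush–Kuhn–Tucker systems with uniformly consistent linearized constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we study the inexact Newton interior-point method for the Karush–Kuhn–Tucker (KKT) system of a nonconvex program. Its known convergence theory assumes bounded multiplier iterates, or a rank condition which forces them to be bounded.

We add safeguards on the inner residual and on the damping parameter, and we keep the other usual hypotheses: bounded primal iterates, independent equality gradients and a nonsingular Jacobian. We prove that the KKT residual then tends to zero whenever the linearized constraints have uniformly bounded solutions along the iterates. The multipliers may diverge.

For feasible convex programs with box constraints and independent equalities, every primal limit point is optimal, even if no KKT point exists. On these programs the residual tends to zero also without safeguards, if the inner solver is Hestenes multipliers' scheme started from bounded estimates.

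Finally, assume bounded multipliers, locally Lipschitz Hessians, a uniform margin in the parameters and strong second order sufficiency at the limit points. Then the residual is $O(k^{-2})$ and the primal sequence converges, without strict complementarity or independence of all the active gradients.

## 1. Introduction

The subject of this work is the global behaviour of the Newton interior-point (IP) method for nonlinear programming. The method takes damped Newton steps on the perturbed KKT system and uses the norm of the residual as merit function.

El-Bakry, Tapia, Tsuchiya and Zhang [9] proved its convergence under a linear independence condition involving all the constraints whose slacks are not bounded away from zero. Durazzi and Ruggiero [7] replaced this condition by the boundedness of the multipliers. Bonettini, Galligani and Ruggiero [3, Theorem 5] treated inexact inner solutions, again with bounded multipliers. These hypotheses concern the slacks and multipliers produced by the run, and they exclude the typical failure, in which some slacks collapse far from a solution. Unbounded iterates also remain as an unresolved alternative in analyses of inexact methods for linear programming (see [6]).

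Wächter and Biegler [18] showed that this failure does occur (see also [5]). In their example the linearized constraints are inconsistent. Other methods avoid it by changing the direction ([4,14]). Haeser, Hinder and Ye [10] bound the multipliers along sequences whose infeasibility and complementarity already tend to zero at the same rate, so their results do not address stagnation.

Our main result, Theorem 5, is a converse to the example of [18]. We keep the Newton direction and the remaining hypotheses of [3], and we add safeguards on the inner residual and on the damping parameter. Then *the method can stagnate only if the linearized constraints become inconsistent or their shortest solutions become unbounded*. The bound on the multipliers is thus replaced by a property of the constraint functions, of the kind used in sequential quadratic programming ([11]). This property holds for all feasible convex constraints, with or without an interior point. The proof uses a barrier function whose weights are the current complementarity products. To our knowledge, no such result was available for this method.

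Theorem 5 also gives a rate at degenerate solutions, with or without the safeguards. In [3], both the rate and the convergence of the whole sequence require a nonsingular Jacobian at the solution. The local results in [16,17] allow dependent gradients but need strict complementarity. We need neither a nonsingular Jacobian at the solution nor strict complementarity. We assume instead bounded multipliers, locally Lipschitz Hessians, a uniform parameter margin and strong second order sufficiency.

Section 2 describes the method and Section 3 contains the convergence analysis. Section 4 deals with Hestenes' scheme and with convex programs. Section 5 gives examples, one of which shows that the inner safeguard cannot be dropped in general.

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $y\lesssim z$ if $y\le Cz$. The positive constants $c,C$ may change from line to line and may depend on the problem and on the run, but not on the iteration index or on the trial step length.

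## 2. A safeguarded inexact Newton method for Karush–Kuhn–Tucker systems

We consider the problem

$$\min f(x),\qquad g_1(x)=0,\qquad g_2(x)\ge0, \tag{1}$$

where $f,g_1,g_2$ are twice continuously differentiable on $\mathbb R^n$ and $g_2$ has $m\ge1$ components. Put $g=(g_1;g_2)$, $\lambda=(\lambda_1;\lambda_2)$ and $v=(x;\lambda;s)$, where $s$ is the vector of slacks. The columns of $\nabla g$ are the constraint gradients. Define

$$a=\nabla f-\nabla g\,\lambda,\quad h=(g_1;\,g_2-s),\quad p_i=s_i\lambda_{2,i},\quad H_1=(a;-h),\quad H=(H_1;p). \tag{2}$$

The KKT system is $H(v)=0$, $s,\lambda_2\ge0$. We set $t=s^T\lambda_2$, and we denote by $Q$ the Hessian in $x$ of the Lagrangian $f-\lambda^Tg$. The iteration index $k$ is often omitted, and a superscript $+$ marks the next iterate.

Let $s^{(0)},\lambda_2^{(0)}>0$. Choose $\tau_1\in(0,1]$ and $\tau_2>0$ such that $\min_ip_i\ge\tau_1t/m$ and $t\ge\tau_2\|H_1\|$ at $v^{(0)}$. Fix $\beta,\theta,\bar\eta\in(0,1)$ and a nonincreasing sequence $\gamma_k\in[\frac12,1)$.

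As in [3], the direction satisfies

$$H'(v)\Delta v=-H(v)+\rho\tilde e+r,\qquad r=(r_a;r_h;0),\qquad \|r\|\le\delta_k\|H(v)\|. \tag{3}$$

Here $\tilde e$ has ones in its last $m$ positions and zeros elsewhere, and $\rho=\sigma_k\mu_k$ with $t/m\le\mu_k\le\|H\|/\sqrt m$. By blocks,

$$Q\Delta x-\nabla g\,\Delta\lambda=-a+r_a, \tag{4}$$

$$\nabla g^T\Delta x-(0;\Delta s)=-h-r_h, \tag{5}$$

$$\lambda_{2,i}\Delta s_i+s_i\Delta\lambda_{2,i}=\rho-p_i. \tag{6}$$

The parameters satisfy

$$\delta_k\ge0,\qquad \sigma_k+\delta_k\le\bar\eta,\qquad \omega_k:=\sigma_k-\delta_k(1+\gamma_k\tau_2)>0. \tag{7}$$

We require that $\inf_k\omega_k>0$ whenever $\inf_k\|H(v^{(k)})\|>0$. This is condition (28) of [3] with a margin, which is allowed to vanish together with the residual.

Set $v(\alpha)=v+\alpha\Delta v$. The feasibility and centrality conditions are

$$s,\lambda_2>0,\qquad \min_ip_i\ge\gamma_k\tau_1t/m,\qquad t\ge\gamma_k\tau_2\|H_1\|\qquad\text{at }v(\alpha), \tag{8}$$

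and the sufficient decrease condition ([8]) is

$$\|H(v(\alpha))\|\le\bigl(1-\beta\alpha(1-\sigma_k-\delta_k)\bigr)\|H(v)\|. \tag{9}$$

The safeguards depend on an arbitrary constant $K\in(0,\infty]$. We ask that the inner solution satisfy

$$\|r\|\,(\|\lambda\|+\|\Delta v\|)\le K\|H(v)\|, \tag{10}$$

and that the step length satisfy

$$\alpha\|\Delta x\|^2\le K,\qquad R(\alpha):=\|H(v(\alpha))-H(v)-\alpha H'(v)\Delta v\|\le K\alpha\|H(v)\|. \tag{11}$$

Condition (10) follows from (3) as long as $\|\lambda\|+\|\Delta v\|\le K$. The second part of (11) follows from (9) when $\alpha\ge2/K$. Tests that keep a damped step near the Newton path are familiar for nonlinear equations (see [2]).

We call $\alpha\in(0,1]$ *acceptable* if (8), (9) and (11) hold. The new iterate is $v^{(k+1)}=v(\alpha_k)$, where $\alpha_k$ is any acceptable value with the following two properties:

1. $\alpha_k\ge\theta\alpha$ whenever all the values in $(0,\alpha]$ are acceptable;
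2. $\alpha_k=1$ if all the values in $(0,1]$ are acceptable.

For instance, we can take the first acceptable value among $1,\theta,\theta^2,\dots$. For $K=\infty$ the safeguards disappear and we recover the method of [3].

By (9), $\|H(v^{(k)})\|$ decreases. By (8), every iterate satisfies

$$\frac{\tau_1t}{2m}\le p_i\le t\le\sqrt m\,\|H\|,\qquad \|H\|\le\Bigl(1+\frac1{\gamma_k\tau_2}\Bigr)t. \tag{12}$$

Thus $p_i$, $t$ and $\|H\|$ are of the same order. We shall use the relative increments $u_i=\Delta s_i/s_i$ and $w_i=\Delta\lambda_{2,i}/\lambda_{2,i}$, and the sums

$$F=\sum_ip_i(u_i^2+w_i^2),\qquad J=\sum_ip_i(u_i+w_i)^2.$$

From (6) and (12),

$$|u_i+w_i|=|\rho/p_i-1|\lesssim1,\qquad J\lesssim t,\qquad -\Delta s^T\Delta\lambda_2=\tfrac12(F-J). \tag{13}$$

**Theorem 1.** *There is $c_0>0$, independent of $k$, with the following property. Let $\bar\alpha\in(0,1]$ satisfy $\bar\alpha\|\Delta x\|^2\le K$, and let $R(\alpha)\le c_0\omega_k\alpha t$ for all $\alpha\in(0,\bar\alpha]$. Then every $\alpha\in(0,\bar\alpha]$ is acceptable.*

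**Proof.** The vector $H(v(\alpha))$ differs from $(1-\alpha)H+\alpha\rho\tilde e+\alpha r$ by a vector of norm $R=R(\alpha)$. We use $m\rho\ge\sigma_kt\ge\omega_kt$, the validity of (8) at $\alpha=0$, and (12). These give

$$\begin{aligned}
p_i(\alpha)&\ge\alpha\omega_kt/m-R,\\
p_i(\alpha)-\gamma_k\tau_1t(\alpha)/m&\ge\alpha(1-\gamma_0)\omega_kt/m-2R,\\
t(\alpha)-\gamma_k\tau_2\|H_1(v(\alpha))\|&\ge\alpha\omega_kt-(\sqrt m+\tau_2)R,\\
\|H(v(\alpha))\|&\le\bigl(1-\alpha(1-\sigma_k-\delta_k)\bigr)\|H\|+R.
\end{aligned}$$

For small $c_0$, the first three right-hand sides are positive. In particular no product $p_i(\alpha)$ vanishes on $[0,\bar\alpha]$, so $s$ and $\lambda_2$ remain positive. This proves (8).

Since $R\le c_0\sqrt m\,\alpha\|H\|$, conditions (9) and (11) hold if also $c_0\sqrt m\le\min\{K,(1-\beta)(1-\bar\eta)\}$. ∎

Since $R(\alpha)=o(\alpha)$, the damping parameter is well defined.

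## 3. Analysis of the convergence

We assume the following conditions.

**A1** The sequence $\{x^{(k)}\}$ is bounded, and $\nabla g_1$ has full column rank on its closure.

**A2** $H'$ is nonsingular at the iterates and at those limit points of $\{v^{(k)}\}$ where $H\ne0$.

Condition A1 is the primal part of conditions C1 and C2 of [3], and A2 follows from condition C3 there. We do not assume that $\{\lambda_2^{(k)}\}$ is bounded.

Since $a$ and $h$ are bounded, A1 gives

$$\|s\|\lesssim1,\qquad\|\nabla g\,\lambda\|=\|\nabla f-a\|\lesssim1,\qquad\|\lambda_1\|\lesssim1+\|\lambda_2\|. \tag{14}$$

The next theorem is the compactness argument of [3,7,9], applied to a subsequence.

**Theorem 2.** *Let A1 and A2 hold, and let $K\in(0,\infty]$. If $H(v^{(k)})$ does not tend to zero, then $\sum_k\alpha_k<\infty$, the products $p_i^{(k)}$ are bounded away from zero, and $\|\lambda_2^{(k)}\|\to\infty$.*

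**Proof.** The first two claims follow from (9) and (12).

Suppose that a subsequence of $\{\lambda_2^{(k)}\}$ is bounded. By (14), a subsequence of $\{v^{(k)}\}$ converges, and $H\ne0$ at its limit. By A2, the directions are bounded along this subsequence. Since $H'$ is uniformly continuous on bounded sets, $R(\alpha)/\alpha\to0$ as $\alpha\to0$, uniformly along the subsequence. Theorem 1 then bounds the corresponding $\alpha_k$ away from zero, which contradicts $\sum_k\alpha_k<\infty$. ∎

We now examine how the multipliers can diverge. Consider the linearized constraints

$$g_1(x)+\nabla g_1(x)^Td=0,\qquad g_2(x)+\nabla g_2(x)^Td\ge0. \tag{15}$$

Let $D(x)$ be the least norm of a solution $d$, with $D(x)=\infty$ if there is none. We say that (15) is *strictly consistent* if some solution satisfies all the inequalities strictly.

Set $W=\lambda^Th$ and $W^-=\max\{0,-W\}$. If $d$ solves (15), then $\lambda^Tg\ge-(\nabla g\,\lambda)^Td$. Since $W=\lambda^Tg-t$, it follows from (14) that

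$$W_k^-\lesssim1+D(x^{(k)}). \tag{16}$$

**Theorem 3.** *Let A1 and A2 hold, and let $K<\infty$. If $H(v^{(k)})$ does not tend to zero, then*

$$\log\|\lambda_2^{(l)}\|\lesssim1+\sum_{k<l}\alpha_kW_k^-\qquad\text{for all }l. \tag{17}$$

**Proof.** Write $\alpha=\alpha_k$. By Theorem 2, $\sum_k\alpha_k<\infty$ and $p_i\ge c$. From (3) and (11),

$$\|H^+-H\|\le(2+K)\alpha\|H\|. \tag{18}$$

In particular, $\|a^+-a\|+\|p^+-p\|\lesssim\alpha$.

The last $m$ components of the remainder in (11) are $\alpha^2p_iu_iw_i$. Hence $\alpha|u_iw_i|\lesssim1$, and (13) gives

$$(\alpha u_i)^2\le\alpha^2(u_i+w_i)^2+2\alpha^2|u_iw_i|\lesssim\alpha.$$

Therefore $|\alpha u_i|\le\frac12$ for all $k\ge k_0$, with a suitable $k_0$. We consider only these indices.

Let $\bar s$ be an upper bound for all the slacks, and define

$$\ell_i=\log(\bar s/s_i)\ge0,\qquad\Psi=\sum_ip_i\ell_i.$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we have

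$$\ell_i^+=\ell_i-\log(1+\alpha u_i)\le\ell_i-\alpha u_i+C\alpha.$$

Moreover $0\le\ell_i^+\le\ell_i+\log2\lesssim1+\Psi$. As $\sum_ip_iu_i=\lambda_2^T\Delta s$, we obtain

$$\Psi^+=p^T\ell^++(p^+-p)^T\ell^+\le\Psi-\alpha\lambda_2^T\Delta s+C\alpha(1+\Psi). \tag{19}$$

Multiplying (5) by $\lambda^T$ gives

$$\lambda_2^T\Delta s=(\nabla f-a)^T\Delta x+W+\lambda^Tr_h, \tag{20}$$

where $|\lambda^Tr_h|\lesssim1$ by (10).

The first term on the right of (20) may be large. After multiplication by $\alpha$, however, it is close to the increment of the bounded quantity $\phi=f(x)-a^Tx$. Indeed, $\nabla^2f$ is bounded on the convex hull of the primal iterates, and $\alpha^2\|\Delta x\|^2\le K\alpha$. Thus

$$\begin{aligned}
\phi^+-\phi&=f(x^+)-f(x)-\alpha a^T\Delta x-(a^+-a)^Tx^+\\
&\le\alpha(\nabla f-a)^T\Delta x+C\alpha.
\end{aligned}\tag{21}$$

Set $\Phi_k=1+\Psi_k+\phi_k-\inf_j\phi_j$, so that $\Phi_k\ge1+\Psi_k$. Combining (19)–(21), we find

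$$\Phi_{k+1}\le(1+C\alpha_k)\Phi_k+\alpha_kW_k^-.$$

By induction, for $l\ge k_0$,

$$\Phi_l\le\exp\Bigl(C\sum_k\alpha_k\Bigr)\Bigl(\Phi_{k_0}+\sum_{k_0\le k<l}\alpha_kW_k^-\Bigr).$$

Finally, $\lambda_{2,i}=p_i\exp(\ell_i)/\bar s$, so $\log\|\lambda_2\|\lesssim1+\Psi\le\Phi$. The finitely many indices $l<k_0$ are absorbed in the constant. ∎

The next two identities are needed for the rate of convergence and in Section 4.

**Proposition 1.** *Set*

$$G=\Delta x^TQ\Delta x-\Delta s^T\Delta\lambda_2+(a-r_a)^T\Delta x,\qquad \xi=g(x^+)-g(x)-\alpha\nabla g(x)^T\Delta x,$$

*where $\alpha=\alpha_k$. Then*

$$G=-\Delta\lambda^T(h+r_h), \tag{22}$$

$$W^+=(1-\alpha)W-\alpha(1-\alpha)G-\alpha(\lambda+\Delta\lambda)^Tr_h+(\lambda^+)^T\xi. \tag{23}$$

**Proof.** Multiply (4) by $\Delta x^T$ and substitute (5); this gives (22). By (5), $h^+=(1-\alpha)h-\alpha r_h+\xi$. Multiply this equality by $(\lambda+\alpha\Delta\lambda)^T$ and eliminate $\Delta\lambda^Th$ by (22); this gives (23). ∎

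A KKT point $v^*$ satisfies the *strong second order sufficient condition* (SSOSC) if $d^TQ(v^*)d>0$ for every $d\ne0$ such that

$$\nabla g_1(x^*)^Td=0,\qquad\nabla g_{2,i}(x^*)^Td=0\quad\text{whenever }\lambda^*_{2,i}>0.$$

The matrix $H'(v^*)$ may be singular at such a point. The square-root scale in the following theorem is known for degenerate linear complementarity problems and for barrier minimizers ([15,19]).

**Theorem 4.** *Let A1 hold, and let $K\in(0,\infty]$. Suppose that $\{v^{(k)}\}$ is bounded, that $H(v^{(k)})\to0$, and that SSOSC holds at every limit point. Then*

$$\|\Delta x\|^2+F\lesssim t,\qquad\|\Delta\lambda\|\lesssim1. \tag{24}$$

**Proof.** We first show that there are $\kappa,M>0$ such that, for all large $k$ and all $(d,z)\in\mathbb R^n\times\mathbb R^m$,

$$d^TQd+\frac12\sum_i\frac{\lambda_{2,i}}{s_i}z_i^2+M\|\nabla g^Td-(0;z)\|^2\ge\kappa\|d\|^2. \tag{25}$$

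Otherwise there are indices $k_j\to\infty$ and unit vectors $(d_j,z_j)$ which violate (25) with $M=j$ and $\kappa=1/j$. We may assume that $v^{(k_j)}\to v^*$ and $(d_j,z_j)\to(d,z)$.

The first term in (25) is bounded, and the next two are nonnegative, so these are bounded as well. It follows that $\nabla g(x^*)^Td=(0;z)$, and hence $d\ne0$. If $\lambda^*_{2,i}>0$, then $\lambda_{2,i}/s_i\to\infty$ along the subsequence, so $z_i=0$. Also $d^TQ(v^*)d\le0$. This contradicts SSOSC.

Now put $U=\sum_ip_iu_i^2$ and $E=\|\Delta x\|^2+F$. We have

$$-\Delta s^T\Delta\lambda_2=U-\sum_ip_iu_i(u_i+w_i)\ge\tfrac34U-J,\qquad F\le3U+2J.$$

Apply (25) to $(\Delta x,\Delta s)$ and use (5). Since $\|a\|+\|h\|+\|r\|\lesssim t\lesssim1$, we obtain

$$G\ge\kappa\|\Delta x\|^2+\tfrac14U-Ct-Ct\|\Delta x\|\ge cE-Ct. \tag{26}$$

On the other hand, (12) gives $\|\Delta\lambda_2\|^2=\sum_i\lambda_{2,i}^2w_i^2\lesssim F/t$. From (4) and A1, $\|\Delta\lambda_1\|\lesssim t+\|\Delta x\|+\|\Delta\lambda_2\|$. Thus

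$$\|\Delta\lambda\|\lesssim1+\sqrt{E/t}.$$

By (22) and (26), $E\lesssim t+\sqrt{tE}$. Hence $E\lesssim t$, and (24) follows. ∎

We can now state the main result.

**Theorem 5.** *Let A1 and A2 hold. If $K<\infty$, then the following statements hold.*

*(a) Either $H(v^{(k)})\to0$, or*

$$\|\lambda_2^{(k)}\|\to\infty,\qquad\sum_k\alpha_k<\infty,\qquad\sum_{k\ge l}\alpha_kD(x^{(k)})=\infty\quad\text{for every }l.$$

*In particular, $H(v^{(k)})\to0$ whenever $\limsup_kD(x^{(k)})<\infty$.*

*(b) If (15) is strictly consistent at every limit point of $\{x^{(k)}\}$, then $H(v^{(k)})\to0$, the sequence $\{v^{(k)}\}$ is bounded, and all its limit points are KKT points.*

*Moreover, let $K\in(0,\infty]$ be arbitrary and let the Hessians of $f$ and $g$ be locally Lipschitz continuous. Then the following statements hold.*

*(c) Suppose that $\{\lambda_2^{(k)}\}$ is bounded, as it is in case (b), that $\inf_k\omega_k>0$, and that SSOSC holds at every limit point of $\{v^{(k)}\}$. Then $x^{(k)}$ converges to a point $x^*$, and*

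$$\|H(v^{(k)})\|=O(k^{-2}),\qquad\|x^{(k)}-x^*\|=O(k^{-1}).$$

*If also the gradients of the equalities and of the active inequalities are linearly independent at $x^*$, then $\|H(v^{(k)})\|\to0$ Q-linearly.*

*(d) If $H'$ is nonsingular at a limit point $v^*$, then $H(v^*)=0$ and $v^{(k)}\to v^*$. If also $\sigma_k\to0$ and $\omega_k/\|H(v^{(k)})\|\to\infty$, then $\alpha_k=1$ for large $k$ and the convergence is Q-superlinear.*

**Proof.** *Part (a).* Suppose that $H(v^{(k)})$ does not tend to zero. By Theorems 2 and 3,

$$\|\lambda_2^{(k)}\|\to\infty,\qquad\sum_k\alpha_k<\infty,\qquad\sum_k\alpha_kW_k^-=\infty. \tag{27}$$

The claim follows from (16).

*Part (b).* We show that there is no subsequence along which

$$\|\lambda\|\to\infty\quad\text{and}\quad\limsup W/\|\lambda\|\le0. \tag{28}$$

Along such a subsequence we may assume that $x\to\bar x$ and $\lambda/\|\lambda\|\to\nu=(\nu_1;\nu_2)$. From (14) and $\lambda^Tg=W+t$, we get

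$$\|\nu\|=1,\qquad\nu_2\ge0,\qquad\nabla g(\bar x)\nu=0,\qquad\nu^Tg(\bar x)\le0.$$

By A1, $\nu_2\ne0$. A strict solution $d$ of (15) at $\bar x$ then gives the contradiction

$$0\ge\nu^T\bigl(g(\bar x)+\nabla g(\bar x)^Td\bigr)=\nu_2^T\bigl(g_2(\bar x)+\nabla g_2(\bar x)^Td\bigr)>0.$$

If $H(v^{(k)})$ did not tend to zero, (27) would give $W_k<0$ infinitely often, and hence (28). So $H(v^{(k)})\to0$.

Since $|W|\le\|\lambda\|\|h\|$ and $h\to0$, unbounded multipliers would again give (28). Thus $\{v^{(k)}\}$ is bounded, and its limit points are KKT points by continuity.

*Part (c).* By (14) and Theorem 2, $\{v^{(k)}\}$ is bounded and $y_k:=\|H(v^{(k)})\|\to0$. Hence Theorem 4 applies. In particular, the trial points $x+\alpha\Delta x$, $0<\alpha\le1$, lie in a fixed bounded set. Taylor's formula for the blocks of $H$ gives

$$R(\alpha)\lesssim\alpha^2\bigl(\|\Delta x\|^2+\|\Delta x\|\|\Delta\lambda\|+F\bigr). \tag{29}$$

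By (24), $R(\alpha)\lesssim\alpha^2\sqrt t$. Theorem 1 and (12) give $\alpha_k\ge c\sqrt{y_k}$, so (9) yields $y_{k+1}\le y_k(1-c\sqrt{y_k})$. Therefore $y_{k+1}^{-1/2}\ge y_k^{-1/2}+c/2$, and $y_k=O(k^{-2})$.

Again by (24) and (9),

$$\|x^{(k+1)}-x^{(k)}\|\lesssim\alpha_k\sqrt{y_k}\lesssim\frac{y_k-y_{k+1}}{\sqrt{y_k}}\le2\bigl(\sqrt{y_k}-\sqrt{y_{k+1}}\bigr).$$

Summing, we see that $x^{(k)}$ converges and that $\|x^{(k)}-x^*\|\lesssim\sqrt{y_k}$.

Suppose now that the active gradients are independent at $x^*$. For an inactive inequality, $s_i$ is bounded away from zero, so

$$(\Delta\lambda_{2,i})^2=(\lambda_{2,i}/s_i)\,p_iw_i^2\lesssim F\lesssim t.$$

Solving (4) for the other components of $\Delta\lambda$, we get $\|\Delta\lambda\|\lesssim\sqrt t$. Then (29) gives $R(\alpha)\lesssim\alpha^2t$. By Theorem 1, $\alpha_k\ge c$, and (9) gives the linear rate.

*Part (d).* This is the standard inexact Newton argument ([3,8]). We include it to show that the safeguards preserve the local behaviour.

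Since a limit point exists, Theorem 2 gives $y_k\to0$, so $H(v^*)=0$. On a small closed ball about $v^*$, the inverse of $H'$ is bounded, and $\|v-v^*\|$ and $\|H(v)\|$ are of the same order. If $v^{(k)}$ is in this ball, then $\|\Delta v^{(k)}\|\lesssim y_k$ and $\|v^{(k+1)}-v^*\|\lesssim y_k$. Hence the iterates eventually stay in the ball and converge to $v^*$.

We then have $R(\alpha)\lesssim\alpha^2y_k^2$. Under the additional hypotheses, Theorem 1 applies with $\bar\alpha=1$ for large $k$. Thus $\alpha_k=1$ and, since $\delta_k<\sigma_k$,

$$y_{k+1}\le(\sigma_k+\delta_k)y_k+Cy_k^2=o(y_k).\qquad∎$$

## 4. Solution of the inner system by Hestenes multipliers' scheme

Eliminating $\Delta s$ and $\Delta\lambda_2$ from the exact Newton equation gives the condensed system

$$A\Delta x+B\Delta\lambda_1=b,\qquad B^T\Delta x=g_1,$$

where $A=Q+\nabla g_2\operatorname{diag}(\lambda_{2,i}/s_i)\nabla g_2^T$, $B=-\nabla g_1$, and $b$ is the resulting right-hand side. For a penalty parameter $\chi>0$, Hestenes' scheme ([12]) computes, for $j=1,2,\dots$,

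$$(A+\chi BB^T)d^j=b+\chi Bg_1-Bz^{j-1},\qquad r^j=B^Td^j-g_1,\qquad z^j=z^{j-1}+\chi r^j.$$

These equations imply $Ad^j+Bz^j=b$. Hence, if we stop with $(\Delta x,\Delta\lambda_1)=(d^j,z^j)$, the residual has $r_a=0$ and $r_h=(r^j;0)$. Furthermore,

$$r^{j+1}=Tr^j,\qquad T=I-\chi B^T(A+\chi BB^T)^{-1}B.$$

Suppose that $B$ has full column rank and that $\hat A=A+\frac\chi2BB^T$ is positive definite. Then $T=(I-N)(I+N)^{-1}$, where $N=\frac\chi2B^T\hat A^{-1}B$ is positive definite. The scheme therefore converges linearly. For $\delta_k>0$, it meets both (3) and (10) after finitely many steps.

When $A$ itself is positive definite, so is $T=(I+\chi B^TA^{-1}B)^{-1}$. Consequently

$$(z^j-z^0)^Tr^j=\chi\sum_{i=1}^j(r^1)^TT^{i+j-2}r^1\ge0.$$

We say that the scheme is *started from bounded estimates* if $z^0=\bar\lambda^{(k)}-\lambda_1^{(k)}$, where $\{\bar\lambda^{(k)}\}$ is bounded. For example, $\bar\lambda^{(k)}$ can be the projection of $\lambda_1^{(k)}$ on a fixed box, as in safeguarded augmented Lagrangian methods ([1]). Then

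$$(\lambda+\Delta\lambda)^Tr_h\ge(\bar\lambda^{(k)})^Tr^j\ge-C. \tag{30}$$

For convex programs, this inequality suffices to drive the residual to zero without the safeguards.

**Theorem 6.** *Let (1) be feasible, with $f$ convex, $g_1$ affine with independent gradients, and the components of $g_2$ concave. Suppose that $g_2\ge0$ includes a lower and an upper bound for each variable. Then the following statements hold for every starting point with $s^{(0)},\lambda_2^{(0)}>0$.*

*(a) If $K<\infty$, then $H(v^{(k)})\to0$ and every limit point of $\{x^{(k)}\}$ solves (1).*

*(b) If $K=\infty$, and the inner systems are solved exactly or by Hestenes' scheme started from bounded estimates, then $H(v^{(k)})\to0$.*

**Proof.** We have $g_{2,i}(x^{(k)})\ge-\|H(v^{(0)})\|$ for all $i$, so the bounds give A1. They also make $A$ positive definite whenever $s,\lambda_2>0$, because $Q$ is positive semidefinite. Together with (12), this gives A2.

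Let $\hat x$ be a solution of (1), which exists by compactness. The vector $d=\hat x-x$ solves (15), so $D(x^{(k)})$ is bounded. By (16), $W_k$ is bounded below. By concavity, the last term of (23) is nonpositive.

*Part (a).* Theorem 5(a) gives $H(v^{(k)})\to0$. Moreover $\sum_k\alpha_k=\infty$. Indeed, (18) holds at every iteration, so a finite sum would give a positive limit for $\|H(v^{(k)})\|$.

Set $P=W+a^Tx$. By (4) and (11), $\|a^+-(1-\alpha)a\|\lesssim\alpha\|H\|$. Hence

$$(a^+)^Tx^+\le(1-\alpha)a^Tx+\alpha(1-\alpha)a^T\Delta x+C\alpha\|H\|.$$

By (10) and (13),

$$G\ge a^T\Delta x-C\|H\|,\qquad|(\lambda+\Delta\lambda)^Tr_h|\le K\|H\|.$$

Combining these estimates with (23), we obtain

$$P^+\le(1-\alpha)P+C\alpha\|H\|.$$

For every $\epsilon>0$, we therefore have $P_{k+1}-\epsilon\le(1-\alpha_k)(P_k-\epsilon)$ for all large $k$. Since $\sum_k\alpha_k=\infty$, it follows that $\limsup_kP_k\le0$.

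The Lagrangian is convex in $x$, so

$$f(\hat x)\ge f(\hat x)-\lambda^Tg(\hat x)\ge f(x)-\lambda^Tg(x)+a^T(\hat x-x)=f(x)-P-t+a^T\hat x.$$

Thus $\limsup_kf(x^{(k)})\le f(\hat x)$. The limit points of $\{x^{(k)}\}$ are feasible, and so they are optimal.

*Part (b).* Suppose that $H(v^{(k)})$ does not tend to zero. By Theorem 2, $\sum_k\alpha_k<\infty$, $p_i\ge c$ and $\|\lambda_2^{(k)}\|\to\infty$.

The rows of (5) which correspond to the bounds give $\|\Delta x\|\lesssim1+\|\Delta s\|\lesssim1+\sqrt F$. By (13),

$$G\ge\tfrac12F-C(1+\sqrt F)\ge\tfrac14F-C.$$

Inequality (30) holds for both inner solvers. Using it in (23), together with $W\ge-C$, we get

$$\tfrac14\alpha_k(1-\alpha_k)F_k\le W_k-W_{k+1}+C\alpha_k.$$

Since $W_k$ is bounded below and $\alpha_k\to0$, summation gives $\sum_k\alpha_kF_k<\infty$.

Finally, $\lambda_{2,i}^+=\lambda_{2,i}(1+\alpha w_i)$ and $|w_i|\lesssim1+F$. Hence

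$$\lambda_{2,i}^{(l)}\le\lambda_{2,i}^{(0)}\exp\Bigl(C\sum_k\alpha_k(1+F_k)\Bigr)\qquad\text{for all }l.$$

The right-hand side is finite and independent of $l$, a contradiction. ∎

## 5. Examples

**Example 1 (no KKT point).** Consider the minimization of $x$ subject to $-x^2\ge0$ and $-1\le x\le1$. The solution $x=0$ has no multiplier. For $K<\infty$, Theorem 6 gives $H(v^{(k)})\to0$ and $x^{(k)}\to0$. Necessarily $\|\lambda_2^{(k)}\|\to\infty$, so the theorems of [3,7,9] do not apply.

**Example 2 (the inner safeguard is needed in general).** Take $f=x$, $g_1=x-1$ and $g_2=(x;3-x)$. The system (15) is strictly consistent everywhere. Fix any $\delta\in(0,\frac14]$, and set

$$\delta_k=\delta,\qquad\sigma_k=\tfrac12,\qquad\tau_1=1,\qquad\tau_2=\delta.$$

Start from $x=1$, $s=(1;2)$, $\lambda_2=(2;1)$ and $\lambda_1=-4/\delta$. Then $h=0$, $p=(2;2)$ and $a=4/\delta$. At every iteration, use the inner residual $r_a=0$, $r_h=(2;0;0)$.

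By (5), $x+\Delta x=-1$, and the equality $s=g_2(x)$ is preserved. With $\pi_k=\prod_{j<k}(1-\alpha_j)$, we have

$$x^{(k)}=2\pi_k-1,\qquad a^{(k)}=4\pi_k/\delta.$$

Since $x^{(k)}=s_1^{(k)}>0$, it follows that $\pi_k>\frac12$ and $\|H(v^{(k)})\|>2/\delta$. Thus the stopping rule in (3) holds at every iteration, but the method stagnates. Conditions A1 and A2 hold, and the conclusion is the same whether or not (11) is imposed.

**Example 3 (nonconvex constraints).** Let $g=\hat g\circ\varphi$, where $\hat g_1$ is affine, $\hat g_2$ is concave, and $\varphi:\mathbb R^n\to\mathbb R^n$ is a $C^2$ map with nonsingular Jacobian. If $\hat x$ is feasible, then

$$d=\varphi'(x)^{-1}\bigl(\varphi(\hat x)-\varphi(x)\bigr)$$

solves (15). Hence $D$ is bounded on bounded sets. Under A1 and A2, the safeguarded method drives the residual to zero for any objective, even if the feasible set has no interior.

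By contrast, the constraints of [18] can be written as $x^2-1\ge0$, $x-\frac12\ge0$. For $x\le0$, a solution of (15) would give

$$0\le x^2-1+2xd\le x^2-1+2x(\tfrac12-x)=-x^2+x-1<0.$$

So $D=\infty$ on the half-line where the iterates of [18] are trapped.

## 6. Conclusions

We have replaced the boundedness of the multipliers in the convergence theorem of [3] by a condition on the linearized constraints. This holds under A1 and A2, with the safeguards (10) and (11). For feasible convex programs with box constraints and independent equalities, Hestenes' scheme started from bounded estimates drives the residual to zero without the safeguards. Under the second order hypotheses of Theorem 5(c), we have also obtained primal convergence and an asymptotic rate at degenerate solutions.

Example 2 shows that (10) cannot be omitted for a general inner solver. We do not know whether (11) can be omitted for nonconvex problems.
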